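# A Counting Proof of the Optimal Transport Formula for Circular Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider quadratic optimal transport between probability measures on the circle. Beraha and Pegoraro base their principal component analysis on the fact that the optimal map is a shifted quantile map, with the shift found by a scalar minimisation. We give a short, self-contained proof of this theorem. Any transport plan is compared with the shifted quantile coupling that has the same mean displacement, and the comparison reduces to $\mathbb E|N|\ge|\mathbb EN|$ for an integer-valued count $N$. The proof uses no duality, cyclical monotonicity, existence theorem for optimal plans or optimality result on the line. It gives an optimal plan for arbitrary measures, and a unique map and shift when the source has no atoms. The same count characterises optimal maps by their zero mean displacement.

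**Keywords**: Optimal Transport, Circular Measures, Quantile Coupling, Convex Order, Distributional Data Analysis

## 1 Introduction

Statistical methods for distribution-valued data are most tractable when optimal transport can be solved explicitly. On the real line, one matches quantiles of the same level. Angular data have no preferred origin from which to count quantiles. There is then a one-parameter family of natural matchings, and one must prove that it contains an optimal plan.

In this paper we revisit that fact. It is the main theorem of Beraha and Pegoraro (2023, Theorem 2), who use it to construct tangent spaces, barycentres and principal components for circular measures. All references to their results follow the numbering of the April 2023 preprint.

### 1.1 Related Works

Beraha and Pegoraro obtain their theorem by a change of variables from Delon, Salomon and Sobolevski (2010), where the difficulty lies. That paper treats general Monge costs. It lifts the problem to infinite periodic measures and conjugates plans to plans with uniform marginals. It classifies the locally optimal plans through a countable sequence of mass exchanges, and then returns to the circle by studying the cost per period. Later works, such as Díaz Martín et al. (2023) and Gomes, Rodrigues and San Martin (2026), also rely on it.

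Rabin, Delon and Gousseau (2011) give a simpler proof for discrete measures. They show that an optimal matching of distinct points admits a cut of the circle, apply the result on the line, and conclude by continuity. For an absolutely continuous source, one can instead start from the theorems of Cordero-Erausquin (1999) or McCann (2001). These supply the optimal map through a potential, and it remains to identify that map.

The closest precedents of our method are the following. On the line, writing a cost as an integral of crossing probabilities is classical (Dall'Aglio, 1956; Vallender, 1974; Cambanis, Simons and Stout, 1976). On the circle, the corresponding formula for the *linear* cost, $W_1=\min_\alpha\int_0^1|F_\mu-F_\nu-\alpha|$, is due to Werman et al. (1986) and Cabrelli and Molter (1995). Minimising at a prescribed mean displacement is a standard idea of Aubry–Mather theory (Mather, 1991), and Delon et al. attach a rotation number to their plans in the same spirit.

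### 1.2 Our Contribution and Outline

Our contribution is the proof. We observe that, once mean displacements are matched, a single quantile coupling does at least as well as a given plan for *all* the linear costs $|y-x-c|$, $c\in\mathbb R$. Integrating over $c$ gives the quadratic cost. We are not aware of an earlier use of this argument on the circle.

The comparison applies to every plan, optimal or not. We therefore never need to produce an optimal plan in advance, modify a plan, find a cut, discretise or construct a potential. The shift used in the comparison solves a linear equation.

Section 2 fixes notation. Section 3.1 states the main theorem. Section 3.2, on which the main theorem does not depend, recovers Theorems 3–5 of Beraha and Pegoraro, with a necessary qualification about null sets. Section 4 concludes, and the proofs are in Appendix A.

## 2 Background on Circular Measures

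### 2.1 Wasserstein space

We take $\mathbb S_1=\mathbb R/\mathbb Z$, and "periodic" means 1-periodic. To recover the circle of length $2\pi$, multiply all positions and distances by $2\pi$; the shift $\theta$ below is unchanged. Let $\exp_c:\mathbb R\to\mathbb S_1$ be the projection and $\log_c:\mathbb S_1\to[0,1)$ its right inverse. Through $\log_c$ we also regard measures on $\mathbb S_1$ as measures on $[0,1)$. Set

$$d_R(\exp_c x,\exp_c y)=\min_{k\in\mathbb Z}|y-x-k|,\qquad W_2^2(\mu,\nu)=\inf_\gamma\int d_R^2\,\mathrm d\gamma ,$$

where $\gamma$ ranges over transport plans, that is, probability measures on $\mathbb S_1\times\mathbb S_1$ with marginals $\mu$ and $\nu$.

A *lifted coupling* of $\mu$ and $\nu$ is a pair $(X,Y)$ of bounded real random variables with $0\le X<1$, $\exp_cX\sim\mu$ and $\exp_cY\sim\nu$. Its *cost* is $\mathbb E(Y-X)^2$. It projects to a plan of no greater cost. Conversely, every plan is the projection of a lifted coupling of equal cost: choose the representative $Y$ in $[X-\frac12,X+\frac12)$. Hence

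$$W_2^2(\mu,\nu)=\inf\{\mathbb E(Y-X)^2:(X,Y)\text{ is a lifted coupling of }\mu\text{ and }\nu\}.\tag{1}$$

### 2.2 Quantile couplings

A *monotone lift* is a nondecreasing function $f:\mathbb R\to\mathbb R$ with $f(x+1)=f(x)+1$. The distribution function $F_\mu(x)=\mu([0,x))$, $0\le x\le 1$, extends to a monotone lift. Its quantile function $F_\mu^-(u)=\inf\{x:F_\mu(x)\ge u\}$ is a monotone lift too. For $U$ uniform on $(0,1)$ and $\theta\in\mathbb R$, put

$$X_0=F^-_\mu(U),\qquad Y_\theta=F_\nu^-(U-\theta)=(F_\nu+\theta)^-(U).$$

By inverse transform sampling, $X_0$ and $Y_0$ have laws $\mu$ and $\nu$ on $[0,1)$. The functions $\exp_cF_\nu^-(u)$ and $F_\nu^-(u)-u$ are periodic, so their laws at $u=U-\theta$ do not depend on $\theta$. Thus each $(X_0,Y_\theta)$ is a lifted coupling, and

$$\mathbb EY_\theta=\mathbb EY_0-\theta.\tag{2}$$

If $\mu$ has no atoms, then $F_\mu$ is continuous and $F_\mu(X_0)=U$. In that case

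$$Y_\theta=T_\theta(X_0),\qquad\text{where}\quad T_\theta(x):=F_\nu^-\big(F_\mu(x)-\theta\big).\tag{3}$$

## 3 Optimal Transport on the Circle

### 3.1 Optimal transport maps

The cost of $(X_0,Y_\theta)$ is

$$C(\theta)=\int_0^1\big(F_\mu^-(u)-F_\nu^-(u-\theta)\big)^2\,\mathrm du .$$

**Theorem 1.** *Let $\mu$ and $\nu$ be any probability measures on $\mathbb S_1$.*

1. *The function $C$ attains its minimum, which equals $W_2^2(\mu,\nu)$. For every minimiser $\theta^*$, the pair $(X_0,Y_{\theta^*})$ projects to an optimal plan.*
2. *If $\mu$ has no atoms, then $\theta^*$, the optimal plan, and the law of a minimiser in (1) are unique. The optimal plan is induced by the map*

$$T_\mu^\nu=\exp_c\circ\big((F_\nu+\theta^*)^-\circ F_\mu\big)\circ\log_c .$$

This contains Theorem 2 of Beraha and Pegoraro, whose optimal maps start from absolutely continuous measures. Some hypothesis on $\mu$ is needed in item 2, since no map can split a point mass.

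The idea of the proof is as follows. Place a counter at a point of the circle, and let $N$ be the signed number of times a randomly chosen particle passes it. The net flow $\mathbb EN$ is fixed by the marginals and the mean displacement. The total traffic $\mathbb E|N|$ is at least $|\mathbb EN|$. A quantile coupling attains this bound, because it passes each counter in one direction only. All of this remains true after every destination is moved by $-c$. Integrating the traffic over the counter's position and over $c$ gives the quadratic cost, up to a constant.

**Remark 1.** Let $h:[0,\infty)\to\mathbb R$ be convex and nondecreasing. The same proof shows that the optimal cost for $h(d_R)$ is $\inf_\theta\mathbb E\,h(|Y_\theta-X_0|)$; see the end of Appendix A.1. This covers $W_p$ for $1\le p<\infty$.

### 3.2 The logarithmic map

For a monotone lift $T$, write

$$a(T)=\int_0^1\big(T(s)-s\big)\,\mathrm ds ,$$

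and let $\mathcal K$ be the convex set of monotone lifts with $a(T)=0$.

**Theorem 2.** *Let $\mu$ have no atoms, and let $\nu$ be arbitrary.*

1. *If $T\in\mathcal K$ and $\exp_cT(X_0)\sim\nu$, then $T=T_{\theta^*}$ $\mu$-a.e., so $T$ induces the optimal map. In particular, $a(T_\theta)=0$ implies $\theta=\theta^*$.*
2. *Conversely, $T_{\theta^*}$ agrees $\mu$-a.e. with an element of $\mathcal K$. If $\mu$ or $\nu$ has full support, then $T_{\theta^*}$ itself belongs to $\mathcal K$.*
3. *Every $T\in\mathcal K$ satisfies $|T(x)-x|\le\frac12$ for all $x$. The inequality is strict at continuity points of $T$, hence $\mu$-a.e.*

This is the characterisation in Theorems 3 and 4 of Beraha and Pegoraro. It is the one-dimensional form of the description by periodic potentials in Cordero-Erausquin (1999). Item 3 shows that the bound on the displacement, listed as a separate condition by Beraha and Pegoraro, follows from the other two.

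**Remark 2.** The choice of representative in item 2 cannot be omitted. If $\mu=\nu$ is uniform on $[0,\frac12]$, then $\theta^*=0$ and $T_0(x)=\min(x,\frac12)$ on $(0,1]$, so $a(T_0)=-\frac18$. The necessity of the zero-mean condition must therefore be read up to modification on a $\mu$-null set.

Following Beraha and Pegoraro, set $\log_\mu(\nu)=T_{\theta^*}\in L^2_\mu$. We then recover their Corollary 1 and Theorem 5.

**Corollary 1.** *Let $\mu$ have no atoms. Then*

$$W_2^2(\nu_1,\nu_2)\le\int d_R^2\big(T_\mu^{\nu_1},T_\mu^{\nu_2}\big)\,\mathrm d\mu\le\|\log_\mu(\nu_1)-\log_\mu(\nu_2)\|^2_{L^2_\mu},$$

*and $\log_\mu$ is a homeomorphism from the Wasserstein space onto the convex subset of $L^2_\mu$ represented by $\mathcal K$.*

## 4 Discussion

On the line, the marginals determine the mean displacement of a coupling. On the circle they do not, and the shift $\theta$ accounts exactly for this extra degree of freedom. Once it is fixed, the quantile coupling has the smallest displacement in convex order. The particular convex cost matters only in the final minimisation over $\theta$.

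We have treated costs that are convex in the displacement. The more general Monge costs of Delon et al. (2010), and their algorithm for computing $\theta^*$, are outside the scope of this paper.

## A Proofs

### A.1 Proof of Theorem 1

**Lemma 1.** *Let $(X,Y)$ be a lifted coupling of $\mu$ and $\nu$, and let $\theta=\mathbb EY_0-\mathbb EY$. Then $\mathbb E(Y-X)^2\ge C(\theta)$. If equality holds, the support of $(X,Y)$ contains no two points $(x_1,y_1)$, $(x_2,y_2)$ with $x_1<x_2$ and $y_1>y_2$.*

*Proof.* For $s,c\in\mathbb R$ let

$$n_{s,c}(x,y)=\lfloor y-c-s\rfloor-\lfloor x-s\rfloor .$$

This counts, with sign, the points of $s+\mathbb Z$ between $x$ and $y-c$. Hence $\int_0^1|n_{s,c}(x,y)|\,\mathrm ds=|y-x-c|$, and

$$\int_{-M}^M\int_0^1|n_{s,c}(x,y)|\,\mathrm ds\,\mathrm dc=(y-x)^2+M^2\qquad\text{whenever }|y-x|\le M.\tag{4}$$

Fix $s$ and $c$, and put $N=n_{s,c}(X,Y)$ and $N'=n_{s,c}(X_0,Y_\theta)$.

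*The two counts have the same mean.* The variables $X$ and $X_0$ have the same law. The variables $Y$ and $Y_\theta$ have the same law modulo 1, and the same mean by (2). Since $\lfloor t\rfloor$ is $t$ plus a periodic function, $\mathbb EN=\mathbb EN'$.

*The count $N'$ does not take both signs.* It is the value at $U$ of the periodic function

$$u\mapsto\lfloor F_\nu^-(u-\theta)-c-s\rfloor-\lfloor F_\mu^-(u)-s\rfloor .$$

When $u$ increases by at most 1, each of the two floors increases by 0 or 1. So any two values of this integer-valued function differ by at most 1, and it cannot be both positive and negative.

Therefore

$$\mathbb E|N|\ \ge\ |\mathbb EN|\ =\ |\mathbb EN'|\ =\ \mathbb E|N'|.\tag{5}$$

Choose $M$ bounding $|Y-X|$ and $|Y_\theta-X_0|$. Integrating (5) over $(s,c)\in[0,1]\times[-M,M]$ and using (4) gives $\mathbb E(Y-X)^2\ge C(\theta)$.

Finally, suppose the support contains two points as in the statement. The conditions $x_1<s<x_2$ and $y_2<s+c<y_1$ define a nonempty open subset of $[0,1]\times[-M,M]$. For $(s,c)$ in this set, $n_{s,c}\ge1$ near $(x_1,y_1)$ and $n_{s,c}\le-1$ near $(x_2,y_2)$. Then $N$ takes each sign with positive probability, so (5) is strict, and so is the integrated inequality. ∎

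*Proof of Theorem 1.*

1. Each $C(\theta)$ is the cost of a lifted coupling, so (1) and Lemma 1 give $\inf C=W_2^2(\mu,\nu)$. The function $F_\nu^-$ is locally bounded and has at most countably many jumps, so $C$ is continuous by dominated convergence. By (2), $C(\theta)\ge(\mathbb EY_0-\mathbb EX_0-\theta)^2$, so the infimum is attained. At a minimiser, the projection of $(X_0,Y_{\theta^*})$ costs at most $C(\theta^*)=W_2^2(\mu,\nu)$, and is thus optimal.

2. By (3), this plan is induced by $T_\mu^\nu$. For uniqueness we use the usual averaging argument (see, e.g., Gangbo and McCann, 1996). Take the laws of two minimisers in (1). Their average is again the law of a minimiser, so it gives equality in Lemma 1. The vertical sections of its support therefore span intervals with disjoint interiors, and at most countably many sections contain more than one point. Both laws have the atomless first marginal $\mu$, so they are carried by the same graph and coincide. Every optimal plan lifts to a minimiser in (1), so the optimal plan is unique. The mean $\mathbb EY_{\theta^*}$ is determined as well, and by (2) so is $\theta^*$. ∎

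To obtain Remark 1, integrate (5) over $s$ only. This gives $\mathbb E|Y-X-c|\ge\mathbb E|Y_\theta-X_0-c|$ for every $c$. On $[-M,M]$, a convex function $\varphi:\mathbb R\to\mathbb R$ differs from $v\mapsto\frac12\int_{[-M,M]}|v-c|\,\varphi''(\mathrm dc)$ by an affine function. Since the mean displacements agree, $\mathbb E\varphi(Y-X)\ge\mathbb E\varphi(Y_\theta-X_0)$. Now take $\varphi(v)=h(|v|)$, and note that the argument for (1) applies to any nondecreasing function of the distance.

### A.2 Proof of Theorem 2

*Item 1.* We compare the lifted couplings $(X_0,Y_{\theta^*})$ and $(X_0,T(X_0))$. Let $N$ and $N'$ be their respective counts $n_{s,c}$, and let $\delta=\mathbb EY_{\theta^*}-\mathbb ET(X_0)$. As in Lemma 1, periodicity of $\lfloor t\rfloor-t$ gives $\mathbb EN-\mathbb EN'=\delta$.

Put $\sigma=1$ if $c\le T(s)-s$, and $\sigma=-1$ otherwise. For $s\le x<s+1$ we have

$$n_{s,c}(x,T(x))=\lfloor T(x)-c-s\rfloor,\qquad T(s)\le T(x)\le T(s)+1 .$$

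Thus $\sigma\,n_{s,c}(x,T(x))\ge0$ on this interval, and by periodicity for all $x$. Hence

$$\mathbb E|N|-\mathbb E|N'|\ge\sigma\,\mathbb EN-\sigma\,\mathbb EN'=\sigma\delta .$$

Choose $M$ bounding $|Y_{\theta^*}-X_0|$ and $\sup_s|T(s)-s|$. Then $\int_{-M}^M\sigma\,\mathrm dc=2(T(s)-s)$, and (4) gives

$$W_2^2(\mu,\nu)-\mathbb E\big(T(X_0)-X_0\big)^2\ge2\delta\,a(T)=0 .$$

So $(X_0,T(X_0))$ is a minimiser in (1). By Theorem 1 it has the law of $(X_0,T_{\theta^*}(X_0))$, which means that $T=T_{\theta^*}$ $\mu$-a.e. If $T=T_\theta$, then (2) and (3) give $\theta=\theta^*$.

*Item 2.* The function $\theta\mapsto a(T_\theta)$ is nonincreasing, and $a(T_{\theta+1})=a(T_\theta)-1$. So $\theta_0=\sup\{\theta:a(T_\theta)\ge0\}$ is finite. The pointwise limits

$$S_+=\lim_{\theta\uparrow\theta_0}T_\theta,\qquad S_-=\lim_{\theta\downarrow\theta_0}T_\theta$$

are monotone lifts, and $a(S_-)\le0\le a(S_+)$ by dominated convergence. Some convex combination $T$ of them therefore lies in $\mathcal K$.

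The maps $T$ and $T_{\theta_0}$ agree outside

$$D=\{x:F_\nu^-\text{ is discontinuous at }F_\mu(x)-\theta_0\}.$$

This set is $\mu$-null, because $F_\mu(X_0)=U$ and $F_\nu^-$ has at most countably many jumps. Thus $\exp_cT(X_0)\sim\nu$, and item 1 gives $T_{\theta^*}=T=T_{\theta_0}$ $\mu$-a.e. By (2) and (3), $\theta_0=\theta^*$.

If $\mu$ has full support, then $F_\mu$ is injective and $D$ is countable. If $\nu$ has full support, then $F_\nu^-$ is continuous and $D$ is empty. In both cases $a(T_{\theta^*})=a(T)=0$.

*Item 3.* The periodic function $T(s)-s$ has zero integral over every period. By monotonicity,

$$0=\int_x^{x+1}(T(s)-s)\,\mathrm ds\ge T(x)-x-\tfrac12,\qquad 0=\int_{x-1}^{x}(T(s)-s)\,\mathrm ds\le T(x)-x+\tfrac12 .$$

If $T$ is continuous at $x$, then $T(s)\to T(x)\pm1$ as $s\to x\pm1$, so both inequalities are strict. ∎

### A.3 Proof of Corollary 1

Theorem 2 identifies the image of $\log_\mu$. The two inequalities follow from the plan $(T_\mu^{\nu_1},T_\mu^{\nu_2})\#\mu$ and the bound $d_R(\exp_cx,\exp_cy)\le|x-y|$. They show that $\log_\mu$ is injective, with a 1-Lipschitz inverse.

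Now let $W_2(\nu_n,\nu)\to0$, and let $S_n\in\mathcal K$ represent $\log_\mu(\nu_n)$. By item 3 of Theorem 2, the $S_n$ are uniformly bounded on $[0,1]$. Helly's selection theorem states that a uniformly bounded sequence of nondecreasing functions on an interval has a pointwise convergent subsequence. So every subsequence of $(S_n)$ has a further subsequence converging pointwise to a monotone lift $S$.

By dominated convergence, $S\in\mathcal K$ and the convergence holds in $L^2_\mu$. Continuity of the inverse then forces $S=\log_\mu(\nu)$ in $L^2_\mu$. Hence the whole sequence $\log_\mu(\nu_n)$ converges to $\log_\mu(\nu)$. ∎
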